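# A NEARLY SHARP LIMIT ON THE LOCAL ACCELERATION OF NONLINEAR SUCCESSIVE OVER-RELAXATION FOR NOISY MATRIX COMPLETION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LMaFit algorithm of Wen, Yin and Zhang accelerates a Gauss–Seidel method for matrix completion by varying a relaxation weight. We determine, up to a squared logarithm, the best worst-case local rate that its weights can produce at a fixed rank. Consider local minimizers where the Hessian is at least $1/\kappa$ and the spectral norm of the residual is at most $\nu$ times the smallest nonzero singular value, and let $\tau=\sqrt\kappa+\kappa\sqrt\nu$. For any finite horizon and any finite bound on the weights, we construct an instance and a starting point on which no sequence of weights, however chosen, reduces the error faster than $\exp(-O(k\log^2(2+\kappa\nu)/\tau))$ in $k$ steps, up to a constant factor. Conversely, a periodic sequence of weights attains the local rate $\exp(-\Omega(k/\tau))$ on every instance, provided the residual may increase within a period. Thus the classical square-root acceleration holds for exact data but fails in the worst case at every fixed positive noise level.

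**Key words.** matrix completion, nonlinear SOR method, lower bound, Chebyshev acceleration, subharmonic functions

**AMS subject classifications.** 65K05, 65F10, 90C06, 68Q17

**1. Introduction.** Fitting a low-rank matrix to the entries of $M$ on an index set $\Omega$ leads to the problem

$$(1.1)\qquad \min_W\ f(W)=\tfrac12\|\mathcal P_\Omega(M-W)\|_F^2\quad\text{s.t.}\quad \operatorname{rank}W\le K,$$

where $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. Wen, Yin and Zhang [15] write $W=XY$ and iterate

$$(1.2)\qquad Z_\omega=XY+\omega\mathcal P_\Omega(M-XY),\qquad X_+=Z_\omega Y^\top,\qquad Y_+=X_+^\dagger Z_\omega .$$

The weight $\omega=1$ gives a nonlinear Gauss–Seidel (GS) method. Their successive over-relaxation (SOR) algorithm, LMaFit, adjusts $\omega\ge1$ as it runs and is much faster than GS in their experiments. Their analysis concerns stationarity and gives no rate. In this paper we ask how much any rule for choosing the weights can gain.

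Earlier work suggests that an iteration count of order $\kappa$ should drop to order $\sqrt\kappa$. Young proved this for linear SOR on consistently ordered systems [18] and for Richardson's method with Chebyshev steps [17]. Oseledets, Rakhuba and Uschmajew [12] extended Young's SOR theorem to alternating low-rank optimization in which each factor is minimized exactly before it is relaxed. That result is the closest to ours, but it does not cover the cheaper step (1.2).

LMaFit has been related to Riemannian gradient descent [10], and (1.2) is a projector-splitting step of the kind analyzed in [7]. Vandereycken [14] observed stagnating convergence factors for LMaFit and suspected the choice of weight. The best lower bound we know that applies to arbitrary weights is the classical $\Omega(\sqrt\kappa)$ [11]. The recent stronger bounds for gradient descent [9, 6] concern predetermined steps on non-quadratic functions and do not restrict a local linearization.

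Our main contribution is a lower bound showing that noise destroys the square-root law for (1.2). Let $1/\kappa$ bound the Hessian at a local minimizer from below, let $\nu$ bound the relative size of the residual there (see section 2), and put

$$(1.3)\qquad \tau=\sqrt\kappa+\kappa\sqrt\nu .$$

In the worst case, a constant-factor reduction of the local error costs $\Omega(\tau/\log^2(2+\kappa\nu))$ iterations. For any finite horizon and any finite cap on the weights, one instance and one starting point defeat all weight sequences at once. Adaptive rules are therefore covered, even rules that know the solution. For a given periodic sequence, an instance of rank two suffices.

We also show that $O(\tau)$ iterations per constant-factor reduction are achievable, if the residual is required to decrease only once per period. Since GS needs $O(\kappa)$ iterations, the best worst-case speed-up is $\min(\kappa,1/\nu)^{1/2}$, up to the squared logarithm. All statements are local, and the rank $K$ is held fixed.

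The difficulty is that, with noise, the iteration matrices for different weights do not commute, so the usual reduction to scalar polynomials [2] is unavailable. We continue a family of instances analytically to a nearby point that is no longer an instance, but where part of the matrix product can be computed exactly. Bounding matrix products from below by subharmonicity is an idea of Herman [5].

The paper is organized as follows. Section 2 linearizes the scheme. Section 3 proves the lower bound (Theorem 3.4), and section 4 constructs the periodic weights (Theorem 4.3). The notation $a\lesssim b$ means $a\le cb$ for an absolute constant $c$.

**2. The SOR scheme near a stationary point.**

**2.1. Linearization.** Let $W$ have rank $K$, let $S=\mathcal P_\Omega(M-W)$, and let $P_W$ be the orthogonal projection onto the row space of $W$. The step (1.2) maps $W$ to

$$(2.1)\qquad F_\omega(W)=W+\omega SP_W+\omega Q_+S(I-P_W),$$

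where $Q_+$ projects onto the column space of $W+\omega SP_W$.

Let $W_*$ be a stationary point of rank $K$, with residual $S_*$ and row and column projections $P$ and $Q$. Stationarity means $S_*P=0$ and $QS_*=0$. Then $F_\omega(W_*)=W_*$, and $F_\omega(W)$ is smooth in $(\omega,W)$ near $\mathbb R\times\{W_*\}$. On the tangent space $\mathcal T=\{E:(I-Q)E(I-P)=0\}$ define

$$\mathcal GE=\mathcal P_{\mathcal T}\mathcal P_\Omega E,\qquad \mathcal CE=(W_*^\dagger)^\top E^\top S_*,\qquad \mathcal H=\mathcal G-\mathcal C-\mathcal C^*,$$

where $\mathcal C^*E=S_*E^\top(W_*^\dagger)^\top$. The operator $\mathcal H$ is the Hessian of $f$ on the manifold of rank-$K$ matrices [14].

For $\kappa\ge1$ and $0\le\nu\le1$, let $\mathcal I(\kappa,\nu)$ be the class of instances $(M,\Omega,W_*)$ with

$$\mathcal H\succeq\kappa^{-1}I,\qquad \|S_*\|_2\le\nu\,\sigma_K(W_*).$$

Each such $W_*$ is a strict local minimizer. Since $\mathcal CE=\mathcal C(EP)$ and $(\mathcal CE)P=0$, we have $\mathcal C^2=0$ and $\|\mathcal C+\mathcal C^*\|=\|\mathcal C\|\le\nu$. In particular $\mathcal H\preceq(1+\nu)I$. We write $\|E\|_{\mathcal H}^2=\langle E,\mathcal HE\rangle$.

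LEMMA 2.1. *The derivative of $F_\omega$ at $W_*$ is*

$$(2.2)\qquad T(\omega)=I-\omega\mathcal H-\omega^2\mathcal C\mathcal H .$$

*On $\mathcal I(\kappa,\nu)$ the GS step satisfies $\|T(1)\|_{\mathcal H}^2\le1-1/(4\kappa)$.*

*Proof.* Differentiate along a curve with tangent $E$. Then $\dot S=-\mathcal P_\Omega E$, and $\dot P_W$ is $W_*^\dagger E(I-P)$ plus its transpose. Hence $SP_W$ has derivative $-(\mathcal P_\Omega E)P+\mathcal C^*E=-(\mathcal HE)P$.

Put $E_1=E-\omega(\mathcal HE)P$. Then $\dot Q_+$ is $(I-Q)E_1W_*^\dagger$ plus its transpose, so $\dot Q_+S_*=\mathcal CE_1=\mathcal CE-\omega\mathcal C\mathcal HE$. The derivative of $Q_+S(I-P_W)$ is therefore $-(\mathcal HE)(I-P)-\omega\mathcal C\mathcal HE$. Substitution in (2.1) gives (2.2).

For $\omega=1$ let $D=(I+\mathcal C)\mathcal HE$, so that $\mathcal HE=(I-\mathcal C)D$. Then

$$\|E-D\|_{\mathcal H}^2=\|E\|_{\mathcal H}^2-2\|D\|_F^2+\langle D,\mathcal GD\rangle\le\|E\|_{\mathcal H}^2-\|D\|_F^2 .$$

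Finally, $\|D\|_F^2\ge\|\mathcal HE\|_F^2/4\ge\|E\|_{\mathcal H}^2/(4\kappa)$. □

A *word* is a finite sequence $w=(\omega_1,\dots,\omega_k)$ of real weights. We write

$$|w|=k,\qquad T_w=T(\omega_k)\cdots T(\omega_1),\qquad p_w(z)=\prod_j(1-\omega_jz).$$

**2.2. Two classical cases.** For exact data, $\mathcal C=0$ and $T_w=p_w(\mathcal H)$, so Chebyshev weights give square-root acceleration [17]. If every entry is observed, then $\mathcal G=I$, and (2.2) is the matrix of linear two-block SOR. A constant weight then gives square-root acceleration [18]. Any obstruction must therefore use both noise and missing entries.

**3. Lower bound analysis.** Throughout this section $0<\mu\le1/18$ and $0<\gamma\le1/20$.

**3.1. A family of completion problems.** Consider pairs of real $8\times8$ matrices

$$G=\begin{pmatrix}D_1&B^\top\\B&D_2\end{pmatrix},\qquad C=\begin{pmatrix}0&0\\\Gamma&0\end{pmatrix},$$

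with $4\times4$ blocks and diagonal $D_1,D_2$. Call a pair *admissible* if, for all $i$,

$$(3.1)\qquad \mu+\sum_{j\ne i}|G_{ij}|\le G_{ii}\le\tfrac19,\qquad\|\Gamma\|_2\le\gamma,\qquad G\pm(C+C^\top)\succeq\mu I .$$

These pairs form a compact convex set $\mathcal A\subset\mathbb R^{40}$. It contains a ball of radius $\gtrsim\gamma$ about $(I/12,0)$. Each pair defines $H=G-C-C^\top$, and hence $T(\omega)$ and $T_w$ through (2.2).

The next lemma realizes such pairs by sampling patterns, using the two-fold cover of a signed graph as in [3].

LEMMA 3.1. *Let $\ell$ be a multiple of $9$, and take $m$ admissible pairs for which $\ell G$ has integer entries. There is an instance in $\mathcal I(34/\mu,\gamma)$ of order $2m\ell$ and rank $2m$ whose tangent space has $m$ mutually orthogonal invariant subspaces on which $(\mathcal G,\mathcal C)$ acts, in orthonormal bases, as the given pairs.*

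*Proof.* We first construct a pattern $\Omega_0\subset\{1,\dots,\ell\}^2$ for one pair. Divide the rows, and likewise the columns, into nine equal groups labelled $0$ and $(i,\pm)$, $1\le i\le4$. Observe the following entries:

- all entries between row group $0$ and column group $0$;
- a regular bipartite graph of degree $\ell|B_{ji}|$ between row group $(i,\pm)$ and column group $(j,\pm\operatorname{sgn}B_{ji})$;
- a regular bipartite graph between each group $(i,\pm)$ and the opposite group $0$, bringing the total degree to $\ell(D_1)_{ii}$ for rows and $\ell(D_2)_{ii}$ for columns.

By (3.1), all these degrees are integers at most $\ell/9$, so circulant graphs will do. The degrees in the last item are at least $\ell\mu$.

Let $e=\mathbf 1/\sqrt\ell$ and $\mathcal T_0=\{a\mathbf 1^\top+\mathbf 1b^\top\}$. Let $\Phi$ have orthonormal columns proportional to $\mathbf 1_{(i,+)}-\mathbf 1_{(i,-)}$. The map $\iota(x,y)=\Phi xe^\top+e(\Phi y)^\top$ is an isometry into $\mathcal T_0$. Counting neighbours gives

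$$(\mathcal P_{\Omega_0}\iota(x,y))e=\Phi(D_1x+B^\top y),\qquad(\mathcal P_{\Omega_0}\iota(x,y))^\top e=\Phi(Bx+D_2y).$$

Hence

$$(3.2)\qquad \mathcal P_{\mathcal T_0}\mathcal P_{\Omega_0}\iota=\iota G .$$

Next take $E=a\mathbf 1^\top+\mathbf 1b^\top$, normalized so that $a$ sums to zero on group $0$. Let $\mathcal E_{gh}$ be the sum of squares of the observed entries of $E$ between groups $g$ and $h$. Then $\mathcal E_{00}=(\ell/9)(\|a_0\|^2+\|b_0\|^2)$. For $g\ne0$, regularity gives

$$\|a_g\|^2\le2\mathcal E_{g0}/(\ell\mu)+2\|b_0\|^2,$$

and similarly for $b_g$. Summing over the groups yields

$$(3.3)\qquad \|E\|_F^2\le2\ell(\|a\|^2+\|b\|^2)\le(34/\mu)\|\mathcal P_{\Omega_0}E\|_F^2 .$$

Now let $W_*$ be block diagonal with $2m$ all-ones blocks of order $\ell$. Assign two block indices $g,h$ to each pair. In blocks $(g,h)$ and $(h,g)$ observe its pattern $\Omega_0$. In blocks $(g,g)$ and $(h,h)$ let $S_*$ equal $\ell\Phi\Gamma^\top\Phi^\top$, and let $S_*$ vanish off the diagonal blocks. Observe fully every block that has not been given a pattern, and set $M=W_*+S_*$. Since $\Phi^\top e=0$, the point $W_*$ is stationary. Also $\|S_*\|_2\le\gamma\ell=\gamma\sigma_K(W_*)$.

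The tangent space consists of the block matrices with all blocks in $\mathcal T_0$, and $\mathcal G$ acts blockwise. The operator $\mathcal C$ sends each block to the transposed position. On the two partially observed blocks of a pair it acts by

$$E\mapsto e(\Phi\Gamma\Phi^\top Ee)^\top=\iota C\iota^*E .$$

Thus $\mathcal T$ is an orthogonal sum of invariant subspaces of three kinds:

- On $\{E_{gh}=\pm E_{hg}\in\operatorname{range}\iota\}$, the operators act as $(G,\pm C)$ by (3.2), so $\mathcal H\succeq\mu I$.
- On the rest of these two blocks, $\mathcal H=\mathcal G\succeq(\mu/34)I$ by (3.3).
- On the fully observed blocks, $\mathcal H\succeq(1-\gamma)I$.

The subspaces of the first kind with the plus sign are the required ones. □

These instances are benign by the usual measures. The matrix $W_*$ has equal nonzero singular values and equal leverage scores, and the noise changes each entry by a relative amount of at most $4.5\gamma$.

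**3.2. Analytic continuation.** Fix a finitely supported probability distribution on words, and set

$$\bar k=\mathbb E|w|,\qquad U=\sup_{\mathcal A}\mathbb E\log\|T_w\|_2,\qquad v(z)=\mathbb E\log|p_w(z)| .$$

The function $v$ is subharmonic and $v(0)=0$. We shall bound $v$ from above in terms of $U$, and so bound $U$ from below.

We use the following standard facts [13]. The logarithm of the norm of a holomorphic matrix function is subharmonic. The maximum of a subharmonic function on $|s|=r$ is convex in $\log r$. Finally, suppose $u$ is subharmonic on $\mathbb C$, $u\le U$ on $[t_0,t_1]$, and $u(t)\le\bar k\log|t|+O(1)$ at infinity. The Bernstein–Walsh inequality gives $u\le U+\bar kg$, where $g\ge0$ is the Green function of the interval:

$$\cosh g(t)=\frac{|t-t_0|+|t-t_1|}{t_1-t_0}.$$

Since $\cosh g\ge1+g^2/2$, it follows that

$$(3.4)\qquad u(t)\le U+2\bar k\sqrt{|t-t_0|/(t_1-t_0)} .$$

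The pairs $(\lambda I,0)$ with $\mu\le\lambda\le1/9$ are admissible. Therefore

$$(3.5)\qquad v(z)\le U+9\bar k\sqrt{|z-\mu|}\qquad(z\in\mathbb C).$$

At $z=0$ this is the classical square-root bound. The next lemma improves (3.5) near the origin and is the key step.

LEMMA 3.2. *For $\operatorname{Re}z\ge2\mu$,*

$$(3.6)\qquad v(z)\le U+720\,\frac{\bar k}{\sqrt\gamma}\,\frac{|z|^2}{\operatorname{Re}z}.$$

*Proof.* Write $z=a+ib$. If $|z|^2/a>\gamma/40$, then (3.6) follows from (3.5), because $|z-\mu|\le|z|^2/a$. Otherwise set

$$\eta=\frac{b^2+a^2/4}{a},\qquad\Lambda=\operatorname{diag}(\lambda_1,\lambda_2)=\operatorname{diag}\Big(\frac a2,\frac{3a}2\Big),\qquad R=\eta\begin{pmatrix}1&1\\-1&-1\end{pmatrix}.$$

Then $a,\eta\le|z|^2/a\le\gamma/40$ and $R^2=0$. The matrix $\Lambda+R$ has trace $2a$ and determinant $a^2+b^2$, so its eigenvalues are $z$ and $\bar z$. Define

$$H=\frac t2\begin{pmatrix}\Lambda+2\gamma I&\Lambda-2\gamma I\\\Lambda-2\gamma I&\Lambda+2\gamma I\end{pmatrix},\qquad C=\begin{pmatrix}0&0\\\Gamma&0\end{pmatrix},\qquad\Gamma=\frac\gamma4(1-\xi)I+2R,$$

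and put $\varrho=1-20\eta/\gamma\in[1/2,1)$.

i) *Admissibility.* Let $1\le t\le1/(10\gamma)$ and $\xi\in\mathbb C$ with $|\xi|\le\varrho$. Then $\|\Gamma\|_2\le\gamma/2+4\eta\le\gamma$.

For $j\in\{0,1,2\}$ consider $H+j(C+C^*)$. Its diagonal blocks are diagonal, with entries $t\gamma+t\lambda_i/2\le1/9$. In its lower left block the off-diagonal entries have modulus $2j\eta$, and the diagonal entries have modulus at most

$$t\gamma-\frac{t\lambda_i}2-\frac{j\gamma}4(1-|\xi|)+2j\eta\le t\gamma-\frac{t\lambda_i}2-3j\eta .$$

All three matrices are thus diagonally dominant with margin at least $\mu$, and hence are $\succeq\mu I$.

Put $G=H+C+C^*$. Change the phases of the last two coordinates so that the lower left block of $G$ has a real diagonal, and identify $\mathbb C^4$ with $\mathbb R^8$. Each off-diagonal entry of that block now contributes at most $2\sqrt2\,\eta\le3\eta$ to an absolute row sum. So the real form of $(G,C)$ satisfies (3.1). Neither operation changes $\|T_w\|_2$.

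ii) *Continuation to $t=\xi=1$.* Each $T(\omega)$ is an affine function of $t$ and $s=t\xi$. Hence $u(t,s)=\mathbb E\log\|T_w\|_2$ is defined on $\mathbb C^2$ and is subharmonic on every complex line. By i) and (3.4),

$$u(t,t\xi)\le U+18\bar k\sqrt\gamma\qquad(|t|=3,\ |\xi|\le\varrho).$$

For fixed $s$ with $|s|\le3\varrho$, this bounds $u(\cdot,s)$ on the circle $|t|=3$. The maximum principle gives $u(1,s)\le U+18\bar k\sqrt\gamma$ for $|s|\le3\varrho$.

On the other hand, $u(1,s)\le U$ for $|s|\le\varrho$ by i). Convexity in $\log|s|$ now yields

$$(3.7)\qquad u(1,1)\le U+18\bar k\sqrt\gamma\,\frac{\log(1/\varrho)}{\log3}\le U+720\,\frac{\bar k\eta}{\sqrt\gamma}.$$

iii) *Evaluation at $t=\xi=1$.* In the coordinates $((x+y)/\sqrt2,(x-y)/\sqrt2)$,

$$H=\begin{pmatrix}\Lambda&0\\0&2\gamma I\end{pmatrix},\qquad C=\begin{pmatrix}R&R\\-R&-R\end{pmatrix}.$$

The subspaces $\{0\}\oplus\ker R\subset\mathbb C^2\oplus\ker R$ are invariant under both matrices. On their quotient, $T(\omega)$ acts as

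$$I-\omega\Lambda-\omega^2R\Lambda=(I+\omega R)\big(I-\omega(\Lambda+R)\big),$$

whose determinant is $|1-\omega z|^2$. Thus $T_w$ has two eigenvalues with product $|p_w(z)|^2$, and so $\|T_w\|_2\ge|p_w(z)|$. Hence $v(z)\le u(1,1)$, and (3.7) proves the lemma. □

LEMMA 3.3. *There is an absolute constant $c_0$ such that, for every finitely supported distribution on words,*

$$U\ge-\bar k\,r_0,\qquad r_0=c_0\,\frac{\mu\log^2(2+\gamma/\mu)}{\sqrt{\mu+\gamma}} .$$

*Proof.* If $\gamma<4\mu$, use (3.5) at $z=0$. Otherwise let $L=\max\{4,\log(\gamma/\mu)\}$ and $\alpha=1-1/L$. Consider the sector

$$\Sigma=\{\zeta:0<|\zeta|<\gamma,\ |\arg\zeta|<\pi/(2\alpha)\}.$$

On its straight sides $-\operatorname{Re}\zeta\ge|\zeta|/L$. There $z=2\mu-\zeta$ satisfies $\operatorname{Re}z\ge2\mu$ and $|z|^2/\operatorname{Re}z\le L(2\mu+|\zeta|)$. Using (3.6) on the sides and (3.5) on the arc, we obtain

$$(3.8)\qquad v(2\mu-\zeta)\le U+720\,\bar k\gamma^{-1/2}L(2\mu+|\zeta|)\qquad(\zeta\in\partial\Sigma).$$

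The harmonic function $h(\zeta)=\operatorname{Re}(2\gamma^{1-\alpha}\zeta^\alpha-\zeta)$ satisfies $h\ge|\zeta|/L$ on $\partial\Sigma$. On the sides this holds because $\operatorname{Re}\zeta^\alpha=0$. On the arc $\zeta=\gamma e^{\pm i\phi}$ we have $h/\gamma=2\cos\alpha\phi-\cos\phi$. For $\phi\le\pi/2$ this is at least $\cos(\alpha\pi/2)\ge1/L$. For $\phi\ge\pi/2$ it is at least $\int_{\alpha\phi}^{\phi}\sin x\,dx\ge1/L$, since the interval of integration has length at least $\pi/(2L)$ and lies in $[3\pi/8,2\pi/3]$.

We may therefore replace $|\zeta|$ by $Lh(\zeta)$ in (3.8) and apply the maximum principle at $\zeta=2\mu$. Since $v(0)=0$ and $h(2\mu)\le4\mu(\gamma/\mu)^{1/L}\le11\mu$, this gives

$$0\le U+720\,\bar k\gamma^{-1/2}L(2\mu+11L\mu).$$

The lemma follows. □

**3.3. One instance for all weights.** Because Lemma 3.3 holds for distributions on words, a separation argument produces a starting point that does not depend on the weights.

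THEOREM 3.4. *There is an absolute constant $c_1$ with the following property. Let $\kappa\ge10^3$, $0<\nu\le1$ and*

$$r=c_1\,\frac{\log^2(2+\kappa\nu)}{\sqrt\kappa+\kappa\sqrt\nu}.$$

*(a) For every $N$ there are an instance in $\mathcal I(\kappa,\nu)$, of order polynomial in $N/\nu$, and a curve of rank-$K$ starting points $W^0(\delta)\ne W_*$ tending to $W_*$ as $\delta\downarrow0$, such that the following holds. For every finite $\tilde\omega$ and all sufficiently small $\delta$, every choice of real weights with $|\omega_j|\le\tilde\omega$ in (1.2) gives*

$$\|W^k-W_*\|_F\ge\tfrac15e^{-kr}\|W^0-W_*\|_F\qquad(k\le N).$$

*(b) For every word $w$ there is an instance of rank two in $\mathcal I(\kappa,\nu)$ on which $T_w$ has spectral radius at least $e^{-|w|r}$.*

*Proof.* Take $\mu=34/\kappa$ and $\gamma=\nu/20$, and choose $c_1$ so that $r\ge2r_0$.

(a) For $|w|\le N$, the function $g_w=e^{2|w|r_0}\|T_w\|_F^2$ is a polynomial on $\mathcal A$ of degree at most $4N$. By Lemma 3.3 and Jensen's inequality, every convex combination $g$ of these polynomials has $\max_{\mathcal A}g\ge1$.

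On a convex body of minimal width $\beta$, a polynomial of degree $d$ satisfies $\|\nabla g\|\le4d^2\beta^{-1}\max|g|$ [16]. Here $\beta\gtrsim\gamma$. Let $\mathcal N=\mathcal A\cap\ell^{-1}\mathbb Z^{40}$. Every point of $\mathcal A$ lies within $O(1/(\gamma\ell))$ of $\mathcal N$, as one sees by moving it toward the centre of the inscribed ball and rounding. Hence a suitable multiple $\ell=O(N^2/\gamma^2)$ of $9$ gives $\max_{\mathcal N}g\ge1/2$ for all such $g$.

The convex hull of the vectors $(g_w(b))_{b\in\mathcal N}$ is thus disjoint from the open convex set $\{y:y_b<1/2\text{ for all }b\}$. Separation gives a probability vector $\pi$ with

$$\sum_{b\in\mathcal N}\pi_b\,g_w(b)\ge\tfrac12\qquad\text{for all }|w|\le N .$$

Apply Lemma 3.1 to eight copies of each $b\in\mathcal N$. Let the component of $E^0$ in the $i$th copy of $b$ be $\sqrt{\pi_b/8}$ times the $i$th basis vector. Then $\|E^0\|_F=1$, and

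$$\|T_wE^0\|_F^2=\tfrac18\sum_b\pi_b\|T_w(b)\|_F^2\ge\tfrac1{16}e^{-2|w|r_0}\qquad(|w|\le N).$$

Choose a smooth rank-$K$ curve $W^0(\delta)=W_*+\delta E^0+O(\delta^2)$. By Lemma 2.1 and compactness, $W^k=W_*+\delta T_wE^0+O(\delta^2)$ uniformly for $k\le N$ and $w\in[-\tilde\omega,\tilde\omega]^k$. This proves (a).

(b) Suppose the spectral radius of $T_w$ were below $e^{-|w|r_0}$ throughout $\mathcal A$. Each pair would have a neighbourhood and an exponent $m$ for which $\|T_w^m\|_2<e^{-m|w|r_0}$. A finite subcover and a common multiple of the exponents would then contradict Lemma 3.3 for a power of $w$.

So the spectral radius is at least $e^{-|w|r_0}$ at some admissible pair. By continuity it is at least $e^{-2|w|r_0}$ at a rational admissible pair. Apply Lemma 3.1 with $m=1$. □

The weight rule of [15] is covered by (a) even when it is run without a cap, because its first $N$ weights are bounded in terms of $N$ and its parameters.

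**4. A nearly optimal periodic sequence of weights.** Our construction uses the recursive ordering of Chebyshev steps due to Lebedev and Finogenov [8]; see also [1]. From He and Jiang [4] we take the idea of surrounding long steps by shorter copies of the whole schedule, with summable total length. The term $\omega^2\mathcal C\mathcal H$ requires a different perturbation estimate from theirs, which we prove in full.

**4.1. The basic word.** For $n$ a power of two, define a word $\mathbf a_n=(a_1,\dots,a_{n-1})$ as follows. The word $\mathbf a_1$ is empty. To obtain $\mathbf a_{2n}$, replace each entry $a$ by $(a^-,a^+)$, where $a^\pm=2a\pm2\sqrt{a^2-a}$, and append $1$. Then

$$(4.1)\qquad(1-a^-z)(1-a^+z)=1-a\varphi(z),\qquad\varphi(z)=4z(1-z),$$

and $1\le a^-\le2\le a^+\le4a$. The *scale* $q_j$ of the $j$th entry is the largest power of two dividing $j$. By induction, $1\le a_j\le2q_j^2$.

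From now on $z\in[0,1]$. The *modulus* of a segment of a word means the modulus of its polynomial at $z$.

LEMMA 4.1. *For $n\ge2$ we have $0\le p_{\mathbf a_n}(z)\le(1+n^2z/4)^{-1}$. Every initial segment of $\mathbf a_n$ has modulus at most $1$. Every segment whose scales are at most $\bar q$ has modulus at most $(1+\bar q^2z)^2$.*

*Proof.* By (4.1), $n^2zp_{\mathbf a_n}(z)$ is an iterate of $\varphi$ and so lies in $[0,1]$. This proves the first claim when $n^2z\ge4/3$. Otherwise $\sum_ja_j=(n^2-1)/3$ shows that all factors lie in $[0,1]$, and their product is at most $e^{-n^2z/4}$.

For the other claims put $q_0=\infty$. We show by induction on $n$ that

$$(4.2)\qquad\Big|\prod_{i<l\le j}(1-a_lz)\Big|\le\max\{1,\min(\bar q/q_i,\ \bar q\sqrt z)\}^4$$

whenever the scales in the segment are at most $\bar q$.

If $i$ is even, combine the factors in pairs by (4.1). This halves $\bar q$ and $q_i$ and replaces $z$ by $\varphi(z)\le4z$. An unpaired last factor has weight at most $2$, and hence modulus at most $1$. The induction hypothesis gives (4.2).

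If $i$ is odd and the segment is nonempty, put $x=q_{i+1}^2z$. When $x\le1$, the first factor has modulus at most $1$, and the even case applies to the rest. When $x>1$, the first factor has modulus at most $2x-1\le x^2$, and the rest has modulus at most $(\bar q/q_{i+1})^4$. Their product is at most $(\bar q\sqrt z)^4$. □

Let $\mathbf b_n$ consist of three copies of $\mathbf a_n$ followed by three reversed copies, each entry keeping its scale. This word is a palindrome. It has $3n/q$ entries of each scale $q=1,2,4,\dots,n/2$. Lemma 4.1 gives three properties.

- (B1) $|p_{\mathbf b_n}|\le(1+n^2z)^{-1}$.
- (B2) A segment with scales at most $\bar q$ has modulus at most $(1+\bar q^2z)^4$, since it contains at most two incomplete copies.
- (B3) An initial segment has modulus at most $1$ if it lies in the first half, and at most $64/(1+n^2z)$ if it contains the first half. The mirror statement holds for final segments.

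**4.2. Stability under noise.** Fix a small constant $\theta\in(0,1)$. Let $A_1$ be the empty word. For $n\ge2$, obtain $A_n$ from $\mathbf b_n$ by replacing each entry $a$ of scale $q$ by the *site*

$$(A_{n'},A_{n'},A_{n'},A_{n'},\ a,\ A_{n'},A_{n'},A_{n'},A_{n'}).$$

Here

$$s=n/q,\qquad\rho=\theta q\,s^{-1/20},$$

and $n'$ is the largest power of two not exceeding $\max(1,\rho)$. We call $a$ the *centre* of the site and the eight copies its *guards*. Put $\psi_\rho(z)=\rho\sqrt z/(1+\rho^2z)$.

LEMMA 4.2. *There are absolute constants $\theta,D,c_2>0$ such that, for $n\ge2$,*

$$|A_n|\le12n,\qquad |p_{A_n}(z)|\le(1+n^2z)^{-1},$$

*and the following holds. Let $0\prec H\preceq I$ and*

$$\hat T(\omega)=I-\omega H-\omega^2H^{1/2}C_\omega H^{1/2},\qquad\|C_\omega\|\le\epsilon\quad(\omega\ge1).$$

*If $\epsilon n^2\le c_2$, then*

$$(4.3)\qquad\hat T_{A_n}=p_{A_n}(H)+\psi_n(H)\,\Delta\,\psi_n(H),\qquad\|\Delta\|\le D\epsilon n^2 .$$

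*Proof.* We use induction on $n$. Sums over $s$ run over powers of two, and there are $3s$ sites with a given $s$. For small $\theta$,

$$|A_n|\le6n+\sum_s3s\cdot8\cdot12\rho=6n+288\,\theta n\sum_ss^{-1/20}\le12n .$$

Each guard, even an empty one, has modulus at most

$$(4.4)\qquad\min\{1,\ 5/(1+\rho^2z)\}.$$

With (B1), this gives the bound on $p_{A_n}$.

Regard the centres and guards as *letters*, numbered in order. The operator of letter $i$ is its polynomial in $H$ plus an error $\chi_i(H)\Delta_i\chi_i(H)$, where

$$\begin{aligned}&\text{for a guard:}&&\chi_i=\psi_\rho,&&\|\Delta_i\|\le4D\epsilon\rho^2\le4D\theta^2\epsilon n^2s^{-2};\\&\text{for a centre:}&&\chi_i=\rho\sqrt z,&&\|\Delta_i\|\le4\epsilon q^4/\rho^2=4\theta^{-2}\epsilon n^2s^{-19/10}.\end{aligned}$$

For a nonempty guard we used the induction hypothesis and $\psi_{n'}\le2\psi_\rho$.

Let $p_{<i}$, $p_{>i}$ and $p_{(i,j)}$ be the products of the letter polynomials before $i$, after $i$, and strictly between $i$ and $j$. Set

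$$\alpha_i=\sup_z\frac{\chi_i|p_{<i}|}{\psi_n},\qquad\beta_i=\sup_z\frac{\chi_i|p_{>i}|}{\psi_n},\qquad J_{ij}=\sup_z\chi_i\chi_j|p_{(i,j)}| .$$

Expanding the product of the letter operators gives the form (4.3), with

$$(4.5)\qquad\|\Delta\|\le\sum_{m\ge1}\ \sum_{i_1<\dots<i_m}\alpha_{i_1}\|\Delta_{i_1}\|J_{i_1i_2}\|\Delta_{i_2}\|\cdots\|\Delta_{i_m}\|\beta_{i_m}.$$

i) *Terms with $m=1$.* Let $i$ lie in the first half. Use (B3), and for a centre also (4.4) for the adjacent guards. This gives $\alpha_i\le5n/\rho$ and $\beta_i\le320\rho/n$. By symmetry, $\alpha_i\beta_i\le1600$ for every $i$.

These terms therefore total $O((D\theta^2+\theta^{-2})\epsilon n^2)$, with a constant independent of $\theta$ and $D$. Choose $\theta$ small, and then $D$ large, so that the total is at most $\frac12D\epsilon n^2$. Constants below may depend on these choices.

ii) *The factors $J_{ij}$.* Let $s_i$ be the value of $s$ at the site of letter $i$. We claim that

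$$(4.6)\qquad J_{ij}\lesssim(s_is_j)^{2/5}.$$

Suppose first that $i$ and $j$ share a site. If one is the centre, then $J_{ij}\le\sup\rho\sqrt z\,\psi_\rho\le1$. Otherwise $J_{ij}\le\sup\psi_\rho^2(1+2q^2z)\lesssim s^{1/10}$.

Now suppose their sites differ. If $i$ is a centre, its right guards lie between $i$ and $j$, and $\chi_i$ times the modulus of one of them is $O(1)$. If $i$ is a guard, then $\chi_i\le1$. The same holds for $j$, with left guards. This proves (4.6) if no centre lies strictly between $i$ and $j$.

Otherwise let $\bar q$ be the largest scale of such a centre, and let $\bar\rho$ be its value of $\rho$. The four guards on at least one side of that centre also lie between $i$ and $j$. By (B2) and (4.4),

$$J_{ij}\lesssim(\bar q/\bar\rho)^8\lesssim(n/\bar q)^{2/5}.$$

Between two sites of scale at least $q\ge2$ there is a site of scale $q/2$. Hence $n/\bar q\le2\max(s_i,s_j)$, which proves (4.6).

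iii) *The end factors.* Let $i$ belong to the $l$th site of scale $q$. If $l=1$, then $\alpha_i\lesssim n/\rho$ as in i).

If $l\ge2$, an earlier site has scale at least $\max(q,lq/6)$. Indeed, within the first copy of $\mathbf a_n$ the site has position $(2l-1)q$, and a smaller position is a power of two that is at least $lq$. Beyond the first copy, the scale $n/2$ will do, since $l\le3n/q$. This earlier site has parameter $\rho'\ge l\rho/6$. By (B3) and (4.4),

$$\alpha_i\lesssim\sup_z\frac\rho n\,\frac{1+n^2z}{1+\rho'^2z}\lesssim\frac n{\rho\,l^2}.$$

Thus the $\alpha_i$ with $s_i=s$ have sum $O(n/\rho)=O(s^{21/20})$. By symmetry, so do the $\beta_i$.

iv) *Terms with $m\ge2$.* For all letters, $\|\Delta_i\|\lesssim\epsilon n^2s_i^{-19/10}$. Hence

$$\sum_is_i^{4/5}\|\Delta_i\|\lesssim\epsilon n^2\sum_ss^{-1/10},\qquad\sum_i(\alpha_i+\beta_i)s_i^{2/5}\|\Delta_i\|\lesssim\epsilon n^2\sum_ss^{-9/20}.$$

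Both series converge. By (4.6), the terms of order $m$ in (4.5) total at most $(c\epsilon n^2)^m$ for an absolute constant $c$. For small $c_2$, their sum over $m\ge2$ is at most $\frac12D\epsilon n^2$. This closes the induction. □

THEOREM 4.3. *There is an absolute constant $c_3>0$ such that, for all $\kappa\ge1$ and $0\le\nu\le1$, some nonempty word $w$ with weights $\ge1$, depending only on $\kappa$ and $\nu$, satisfies*

$$\|T_w\|_{\mathcal H}\le\exp\Big(-\frac{c_3|w|}{\sqrt\kappa+\kappa\sqrt\nu}\Big)$$

*on every instance in $\mathcal I(\kappa,\nu)$. Repeating $w$ in (1.2) gives local convergence to $W_*$ with asymptotic factor at most $e^{-c_3/\tau}$ per step. Near $W_*$ the residual decreases over each complete period.*

*Proof.* Put $H=\mathcal H/(1+\nu)$, whose spectrum lies in $[1/(2\kappa),1]$. Then $H^{1/2}T(\omega)H^{-1/2}$ has the form in Lemma 4.2, with $C_\omega=(1+\nu)\mathcal C+(\nu/\omega)I$ and $\epsilon=3\nu$.

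Let $n\ge2$ be the largest power of two with

$$n^2(3\nu+1/\kappa)\le\min\{1,c_2,1/(2D)\}.$$

If there is none, then $\tau\gtrsim\kappa$, and $w=(1)$ works by Lemma 2.1. Otherwise $n\gtrsim\kappa/\tau$, and we take $w=A_n$. By (4.3) and the Cauchy–Schwarz inequality,

$$\|T_w\|_{\mathcal H}\le\max_{1/(2\kappa)\le z\le1}\Big(|p_{A_n}|+\tfrac12\psi_n^2\Big)\le\max_{z\ge1/(2\kappa)}\frac{1+n^2z/2}{1+n^2z}\le1-\frac{n^2}{8\kappa}.$$

Since $|w|\le12n$, this proves the estimate.

The map for one period is therefore a local contraction in the $\mathcal H$-norm of $E=\mathcal P_{\mathcal T}(W-W_*)$, which gives the convergence statement. The last statement follows from $f(W)-f(W_*)=\frac12\|E\|_{\mathcal H}^2+O(\|E\|_F^3)$. □

**5. Conclusion.** Theorems 3.4 and 4.3 place the optimal worst-case local cost of the nonlinear SOR scheme, per constant-factor reduction of the error, between the orders $\tau/\log^2(2+\kappa\nu)$ and $\tau=\sqrt\kappa+\kappa\sqrt\nu$. The two bounds agree up to constants when $\nu=O(1/\kappa)$. At any fixed positive noise level, the weights can improve on the $O(\kappa)$ bound for GS by at most a factor $O(\log^2\kappa)$.

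The obstruction lies in the update itself. Suppose the residual in (1.2) is first projected onto the tangent space at the current iterate. The computation in Lemma 2.1 then gives the derivative $I-\omega\mathcal H$, and Chebyshev weights restore the order $\sqrt\kappa$ on all of $\mathcal I(\kappa,\nu)$.

Several questions remain. We do not know whether the squared logarithm can be removed, or whether the rate of Theorem 4.3 is attainable when the residual must decrease at every step, as it must in [15]. Our sampling patterns are constructed, and we have proved only that their minimizers are local. The best acceleration under uniformly random sampling is a separate problem.
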